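\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\Head}{\operatorname{Head}}
\newcommand{\Tail}{\operatorname{Tail}}
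\newcommand{\Span}{\operatorname{colspan}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\mincut}{\operatorname{mincut}}

\title{Two-Unicast-Z and a Dichotomy for Linear Coding\\
in Acyclic Networks with Regular Message Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message structure records which sources hold which messages, and what each destination knows and wants. We ask which structures admit efficient linear network code design on all directed acyclic graphs with unit-capacity edges. We call a structure \emph{Z-free} if it avoids three simple configurations, each a form of the two-unicast-Z network. There are three results.
\begin{enumerate}
\item For every Z-free structure, random coding over a large field inside the network, with zero-forcing at the sources, is optimal among linear codes of the same characteristic and block length.
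\item For every Z-free structure, the linear capacity region is given by a max-flow min-cut theorem whose cuts assign a subspace to each vertex. Vector linear solvability is decidable in deterministic polynomial time. If each destination wants one message, the region is the Shannon capacity region.
\item Every \emph{regular} structure that is not Z-free can simulate all of network coding, so its vector linear solvability is undecidable. The regular structures include all those without side information, all those in which each destination wants one message, and all those in which each message has one destination.
\end{enumerate}
Thus, for each regular structure, vector linear solvability is either polynomial or undecidable, and two-unicast-Z marks the border.
\end{abstract}

\section{Introduction}

Multicast over a wireline network is well understood: cuts determine the capacity, and random linear codes achieve it \cite{ACLY,KM,Ho}. For general demands, even the existence of a linear code is undecidable \cite{KY}. Zeng, Cadambe and M\'edard \cite{ZCM} looked for efficient code constructions between these extremes, valid on arbitrary acyclic graphs. Their test case was the \emph{two-unicast-Z} network, in which sources $s_1,s_2$ send independent messages to destinations $t_1,t_2$, and $t_2$ already knows the first message. Their algorithm aligns interference inside the network and achieves the rate pair $(1,1)$ whenever that pair is feasible.

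Fahim and Cadambe \cite{FC} later showed that the difficulties of general network coding already appear in this test case. That leaves the questions which motivated it. Which patterns of demands and side information do admit efficient, optimal linear code design? When is it necessary to design the coefficients inside the network at all? We answer both questions for a broad class of patterns. Within that class, the ability to imitate two-unicast-Z is the only source of difficulty.

\subsection{Related Work}

\textbf{Structures with a known capacity region:} The cut-set bound is tight for multicast, and for single-source disjoint and two-level multicast \cite{ACLY,KM}. It is also tight for one source and two destinations \cite{EF,NY,RW}. With three destinations, further inequalities are needed \cite{GT,SLC}; the tightness results in those papers concern combination networks. For two unicast sessions, feasibility of the rate pair $(1,1)$ is characterized in \cite{WS}.

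\textbf{Hardness:} Rasala Lehman and Lehman \cite{LL} classified coarse families of problems, with unboundedly many terminals, and proved that scalar linear solvability is NP-hard. Linear codes do not always suffice \cite{DFZ}. Solvability is undecidable both for vector linear codes \cite{KY,ESG} and for arbitrary codes \cite{Li}. Kamath, Anantharam, Tse and Wang \cite{KATW} reduced multiple unicast to two-unicast, and \cite{FC} adapted the reduction to two-unicast-Z. Our reduction builds on their idea of adding one session to the other and making a subnetwork cancel it.

\textbf{Precoding over random codes:} Keeping the interior of the network random and designing only the end points is a familiar strategy; see \cite{Das}. It loses rate in general. We determine the regular structures for which it loses nothing against other linear codes.

\textbf{Non-commutative rank:} We use the min-max formula and the algorithms for non-commutative rank \cite{FR,IQS,DM}. Attaching a subspace to each block of a generic matrix is an idea from the theory of partitioned matrices \cite{IM,HH}. Related linear-algebraic notions of flows and cuts appear in \cite{Weaver,SN,Mimic}.

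\subsection{Contributions}

A message \emph{interferes} at a destination that neither knows nor wants it. A structure is \emph{Z-free} if, for each message $m$, the destinations at which $m$ interferes satisfy three conditions. Every source that holds a message they want also holds $m$. No two of them want the same message. Their side information about one another's demands contains no cycle. The numbers of sources, destinations and messages are arbitrary, and a message may be held by several sources.

\begin{enumerate}[(1)]
\item In Section \ref{sec:algorithm} we give a randomized polynomial-time algorithm for Z-free structures. Over a field of polynomial size, it finds a linear solution of a given block length whenever one exists in that characteristic. This includes scalar codes.
\item In Section \ref{sec:mfmc} we determine the linear capacity region of every acyclic network with a Z-free structure. The region is a polytope described by \emph{subspace cuts}, and it can depend on the characteristic. If each destination wants one message, ordinary cuts suffice and the converse holds for all codes.
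\item In Section \ref{sec:hard} we reduce general network coding to every regular structure that is not Z-free. The reduction preserves solvability over each alphabet, and linear solvability over each field at each block length. Applied to index coding, it also preserves membership in the Shannon capacity region.
\end{enumerate}
Together these give the dichotomy stated in Theorem \ref{thm:main}.

\section{Intuition Behind the Dichotomy}

Fix the linear operations at all vertices other than the sources. The encoder of a message $m$ then faces a system of homogeneous linear equations. It must avoid the sources that do not hold $m$, and it must be invisible in the symbols decoded at the destinations where $m$ interferes. All other requirements say that certain determinants are non-zero.

Suppose that these equations are linearly independent in some working code. If the network coefficients are perturbed, the encoders can follow the perturbation, and the determinants stay non-zero. So almost every choice of network coefficients works. Special coefficients can therefore help only by making the equations dependent. This is the role of alignment.

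A working code can contain such a dependence only in three ways. A destination may decode symbols of a source that lacks $m$, as in two-unicast-Z. Two destinations may decode the same symbol. Or the symbols decoded around a cycle of side information may sum to zero, as $W_a-W_b$ and $W_b-W_a$ do. Z-free structures exclude all three.

The last two possibilities are versions of the first. Suppose that $m$ interferes at a destination which is fed through a link with no spare capacity. Then that link carries no information about $m$. The vertex at its head acts as a source that lacks $m$, and we can build a two-unicast-Z network around it.

\section{System Model}

A \emph{message structure} $\Pi$ consists of a finite set $M$ of messages, a set of sources and a set of destinations. Source $s$ holds $M_s\subseteq M$. Destination $t$ knows $K_t\subseteq M$ and wants a non-empty set $D_t\subseteq M\setminus K_t$. Each message is held by some source and wanted by some destination. Put
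\[
U_t=M\setminus(K_t\cup D_t),\qquad I(m)=\{t: m\in U_t\},\qquad S(m)=\{s: m\in M_s\}.
\]

A \emph{network} for $\Pi$ is a directed acyclic graph $\cG=(\mathcal V,\mathcal E)$ with unit-capacity edges; parallel edges are allowed. The sources and destinations are distinct vertices, called \emph{terminals}. Sources have no incoming edges and destinations have no outgoing edges. An \emph{instance} is a network together with a vector $R$ of non-negative integer rates, written in unary. We write $R(J)=\sum_{m\in J}R_m$.

In a code over a finite alphabet $\cA$ with $|\cA|\geq2$, each edge carries one symbol, computed from what its tail holds or receives. The code is a \emph{solution} if the messages are $W_m\in\cA^{R_m}$ and each destination $t$ always recovers $W_{D_t}$ from its inputs and $W_{K_t}$. It is \emph{linear over $\F$ with block length $n$} if $\cA=\F^n$ and all operations are $\F$-linear. When no block length is mentioned, any is allowed. Throughout, $\F$ is a finite field and $\K$ is its algebraic closure. A linear solution over $\K$ has its coefficients in a finite extension of $\F$, and so gives a linear solution over $\F$ of larger block length.

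The \emph{linear capacity region} $\cC_\F$ is the closure of the set of rational $R\ge0$ such that, for some positive integer $q$, the rates $qR$ have a linear solution over $\F$ after each edge is replaced by $q$ parallel edges. The \emph{Shannon capacity region} $\cC\supseteq\cC_\F$ consists of the $R$ for which there is a sequence of codes with $|\cA|\to\infty$, independent uniform messages on sets of size $|\cA|^{R_m+o(1)}$, and error probability tending to $0$.

\begin{definition}
A \emph{Z-configuration} at a message $m$ is any of the following.
\begin{enumerate}[(Z1)]
\item A destination $t_1\in I(m)$ wants a message $a_1$ that is held by a source outside $S(m)$.
\item Two distinct destinations $t_1,t_2\in I(m)$ want the same message $a_1=a_2$.
\item Distinct destinations $t_1,\dots,t_\ell\in I(m)$, with $\ell\ge2$, want messages $a_1,\dots,a_\ell$ respectively, and $t_i$ knows $a_{i+1}$ for every $i$, with indices modulo $\ell$.
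\end{enumerate}
A structure is \emph{Z-free} if it has no Z-configuration.
\end{definition}

Two-unicast-Z is (Z1) with $m$ the second message. The structures with tight cut-set bounds listed in the introduction are all Z-free. So is two-unicast-Z when $s_1$ also holds the second message. So is every single-source structure in which each message interferes at no more than one destination.

\begin{definition}
A structure is \emph{regular} if no message has all three of these properties: some destination knows it, at least two destinations want it, and some destination wants it together with another message. A \emph{relaxation} of $\Pi$ is a structure obtained by moving zero or more messages from sets $D_t$ to the corresponding sets $K_t$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix a finite field $\F$. For a regular structure $\Pi$, the following are equivalent.
\begin{enumerate}[(a)]
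\item $\Pi$ is Z-free.
\item Whenever an instance of $\Pi$ has a linear solution over $\K$ with block length $n$, uniformly random coefficients from a finite extension $\F'$ of $\F$ at the non-terminal vertices can be completed to such a solution, with probability tending to $1$ as $|\F'|\to\infty$.
\item Linear solvability over $\F$ of instances of $\Pi$ is decidable in deterministic polynomial time.
\item Linear solvability over $\F$ of instances of $\Pi$ is decidable.
\end{enumerate}
If each destination wants one message, they are also equivalent to each of the following.
\begin{enumerate}
\item[(e)] Every instance of $\Pi$ that is solvable over some alphabet has a linear solution over $\F$.
\item[(f)] Solvability over some alphabet is decidable for instances of $\Pi$.
\end{enumerate}
For an arbitrary structure $\Pi$, and for each of (b), (c), (d), that property holds for all relaxations of $\Pi$ if and only if $\Pi$ is Z-free.
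\end{theorem}

\subsection*{Linear Network Coding}

We use the algebraic framework of \cite{KM}, with the source encoders kept separate. Fix an instance and a block length $n$. Form $\hat\cG$ by adding, for each destination $t$, a vertex $\hat t$ and $R(D_t)$ \emph{output edges} from $t$ to $\hat t$. An \emph{interior code} $\xi$ assigns an $n\times n$ matrix $\mF_{e,e'}$ over $\K$ to each pair of edges of $\hat\cG$ with $\Head(e)=\Tail(e')$. A property holds for \emph{generic} $\xi$ if it holds outside the zero set of some non-zero polynomial.

Let $\cX=\bigoplus_s\cX_s$ be the space of column vectors with $n$ coordinates for each edge leaving a source, where $\cX_s$ corresponds to $\Out(s)$. For such an edge $e$, let $\mY_e$ consist of its $n$ unit vectors. For every other edge put
\[
\mY_{e'}=\sum_{e\in\In(\Tail(e'))}\mY_e\mF_{e,e'} .
\]
Let $\mL_t$ be the concatenation of the matrices $\mY_e$ of the output edges of $t$, and let $\cL_t=\Span\mL_t$.

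The \emph{encoder} of $m$ is a matrix $\mE_m$ with $nR_m$ rows. The sources jointly transmit the row vector $\sum_mW_m\mE_m$, so $\hat t$ receives $\sum_mW_m\mE_m\mL_t$. Let $\mB_m$ be the concatenation of the unit vectors of $\cX_s$ for $s\notin S(m)$ and the matrices $\mL_t$ for $t\in I(m)$. Its column span is
\[
\Lambda_m=\sum_{s\notin S(m)}\cX_s+\sum_{t\in I(m)}\cL_t .
\]
Let $\mE_{D_t}$ be the matrix obtained by stacking the $\mE_m$ with $m\in D_t$. A linear solution over $\K$ with block length $n$ exists if and only if some interior code and encoders satisfy
\begin{equation}\label{eq:solution}
\mE_m\mB_m=0\quad\text{for all }m,\qquad \det(\mE_{D_t}\mL_t)\neq0\quad\text{for all }t.
\end{equation}
Indeed, under \eqref{eq:solution} each destination subtracts its side information and inverts a matrix. Conversely, given a linear solution, place on the output edges the part of each decoder that acts on the received symbols.

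\section{Random Coding with Zero-Forcing}\label{sec:algorithm}

\subsection{Preliminaries}

Call $\xi$ \emph{non-degenerate} if every $\mB_m$ has full column rank. Our results on linear codes for Z-free structures use Z-freeness only through the following lemma.

\begin{lemma}\label{lem:nondeg}
If $\Pi$ is Z-free and \eqref{eq:solution} holds, then $\xi$ is non-degenerate.
\end{lemma}

\begin{proof}
Fix $m$. Since (Z3) does not occur, we can order $I(m)$ as $t_1,\dots,t_r$ so that $K_{t_i}\cap D_{t_j}=\varnothing$ for $i<j$. Since (Z2) does not occur, $D_{t_j}\subseteq U_{t_i}$ for $i<j$.

Suppose that $x+\sum_i\mL_{t_i}y_i=0$, where $x\in\sum_{s\notin S(m)}\cX_s$. If some $y_i$ is non-zero, let $j$ be the largest index with $y_j\ne0$. Let $a\in D_{t_j}$. Since (Z1) does not occur, $S(a)\subseteq S(m)$, so $\mE_ax=0$. For $i<j$ we have $t_i\in I(a)$, so $\mE_a\mL_{t_i}=0$. Hence $\mE_{D_{t_j}}\mL_{t_j}y_j=0$, contradicting \eqref{eq:solution}. So all $y_i$ vanish, and then so does $x$.
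\end{proof}

For $J\subseteq D_t$ define
\[
f_t(J)=\dim\cL_t-\dim\Big(\cL_t\cap\bigcap_{m\in J}\Lambda_m\Big).
\]

\begin{lemma}\label{lem:rado}
The function $f_t$ is submodular. For a given $\xi$, encoders over $\K$ satisfying \eqref{eq:solution} exist if and only if $f_t(J)\ge nR(J)$ for all $t$ and all $J\subseteq D_t$.
\end{lemma}

\begin{proof}
Let $A_m=\{y\mL_t: y\mB_m=0\}$. Then $f_t(J)=\dim\sum_{m\in J}A_m$, which is submodular. The determinant at $t$ can be made non-zero exactly when we can choose $nR_m$ vectors from each $A_m$, $m\in D_t$, so that all the chosen vectors are independent. By Rado's theorem \cite{Rado}, a list of subspaces has independent representatives if and only if any $p$ of them span at least $p$ dimensions. This is the stated condition at $t$.

All the determinants are polynomials on the same vector space, namely the space of encoders with $\mE_m\mB_m=0$ for all $m$. If each is a non-zero polynomial, so is their product, and it takes a non-zero value because $\K$ is infinite.
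\end{proof}

\subsection{The code construction}

The algorithm takes an instance, a block length $n$ and a finite extension $\F'$ of $\F$.
\begin{enumerate}
\item \emph{Randomization.} Choose all entries of $\xi$ independently and uniformly from $\F'$.
\item \emph{Zero-forcing.} For each $m$, choose the rows of $\mE_m$ independently and uniformly from the left null space of $\mB_m$ over $\F'$.
\item \emph{Test.} Return the code if all the determinants in \eqref{eq:solution} are non-zero.
\end{enumerate}

\begin{theorem}\label{thm:random}
Let $\Pi$ be Z-free, and put $\lambda=n\sum_tR(D_t)$. If the instance has a linear solution over $\K$ with block length $n$, then the algorithm returns a solution with probability at least $1-3\lambda^2|\mathcal V|/|\F'|$.
\end{theorem}

\begin{proof}
Let $\xi^0$ and $(\mE^0_m)$ satisfy \eqref{eq:solution}. By Lemma \ref{lem:nondeg}, there is a row-selection matrix $\mathbf S_m$ such that $\mathbf S_m\mB_m(\xi^0)$ is square and invertible. Treating $\xi$ as a variable, define
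\[
\mE_m(\xi)=\mE^0_m\Big(\det(\mathbf S_m\mB_m)\,\mathbf I-\mB_m\operatorname{adj}(\mathbf S_m\mB_m)\,\mathbf S_m\Big).
\]
If $\mB_m$ has no columns, this means $\mE_m(\xi)=\mE_m^0$. We have $\mE_m(\xi)\mB_m(\xi)=0$ identically. Also $\mE_m(\xi^0)$ is a non-zero scalar times $\mE_m^0$. So the polynomial
\[
g(\xi)=\prod_t\det\big(\mE_{D_t}(\xi)\mL_t(\xi)\big)
\]
is non-zero at $\xi^0$, and every $\xi$ with $g(\xi)\ne0$ extends to a solution over $\K$.

The entries of $\mL_t$ have degree at most $|\mathcal V|$. At most $\lambda$ columns of $\mB_m$ are non-constant, so the entries of $\mE_m(\xi)$ have degree at most $\lambda|\mathcal V|$. Hence $\deg g\le\lambda(\lambda+1)|\mathcal V|$. By the Schwartz--Zippel lemma, Step 1 gives $g(\xi)=0$ with probability at most $\lambda(\lambda+1)|\mathcal V|/|\F'|$.

Suppose that $g(\xi)\ne0$. The left null spaces of the $\mB_m$ have bases over $\F'$. In these bases, $\prod_t\det(\mE_{D_t}\mL_t)$ is a non-zero polynomial of degree $\lambda$ in the coordinates of the encoders. So Step 2 fails with probability at most $\lambda/|\F'|$. Adding the two bounds proves the theorem.
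\end{proof}

\subsubsection*{Complexity}
The algorithm uses one pass through the graph and Gaussian elimination on matrices whose size is polynomial in $n$ and the instance size. Any field with at least $6\lambda^2|\mathcal V|$ elements gives success probability at least $1/2$. The non-terminal vertices need no knowledge of the topology or the demands.

\section{A Max-Flow Min-Cut Theorem with Subspace Cuts}\label{sec:mfmc}

For subspaces $A,B$ of a vector space, put $\delta(A,B)=\dim(A+B)-\dim A$. This is non-increasing in $A$ and non-decreasing in $B$. It satisfies the triangle inequality, because
\[
\delta(A,C)\le\delta(A,B)+\delta(A+B,C)\le\delta(A,B)+\delta(B,C).
\]
A \emph{labeling} $P$ assigns to each vertex $v$ a subspace $P_v$ of a fixed $\F$-vector space $V$. Its capacity is
\[
\capa(P)=\sum_{e}\delta\big(P_{\Tail(e)},P_{\Head(e)}\big).
\]
If $\dim V=1$, a labeling is a set of vertices, and its capacity is the number of edges entering that set.

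\begin{definition}
Let $t_0$ be a destination, let $\varnothing\ne J\subseteq D_{t_0}$, and let $V=\F^J$. Write $\one$ for the all-ones vector, and $\F^{J'}$ for the coordinate subspace indexed by $J'\subseteq J$. Put
\begin{equation}\label{eq:Q}
Q_s=\F^{J\setminus M_s},\qquad Q_t=\F^{J\cap U_t}\quad(t\ne t_0),\qquad Q_{t_0}=\langle\one\rangle .
\end{equation}
A \emph{subspace cut} for $(t_0,J)$ is a labeling of $\cG$ with $P_v\subseteq Q_v$ at every terminal $v$.
\end{definition}

\begin{theorem}\label{thm:cut}
Let $\Pi$ be Z-free. Then $\cC_\F$ is the set of $R\ge0$ such that
\begin{equation}\label{eq:cut}
R(J)\dim P_{t_0}+\sum_{t\ne t_0}R(D_t)\dim P_t\ \le\ \capa(P)
\end{equation}
for all $(t_0,J)$ and all subspace cuts $P$. An instance has a linear solution over $\F$ if and only if it satisfies these inequalities. For fixed $\F$ this can be decided in deterministic polynomial time, even when $\Pi$ is part of the input, and a solution can be found in randomized polynomial time.
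\end{theorem}

\subsection{Preliminary Lemmas}

We use the following known result. The formula is due to Fortin and Reutenauer \cite{FR}, the algorithm to Ivanyos, Qiao and Subrahmanyam \cite[Theorem 1.5 and Corollary 1.7]{IQS}, and the range of $n$ to Derksen and Makam \cite{DM}. The rectangular case follows from the square case by padding with zeros.

\begin{lemma}[Non-commutative rank]\label{lem:nc}
Let $A_1,\dots,A_r:\F^p\to\F^q$ be linear maps, and let
\[
c=\max_{N}\Big(\dim N-\dim\sum_iA_iN\Big),
\]
where $N$ ranges over the subspaces of $\F^p$. Then $c$ is computable in deterministic polynomial time. For every $n\ge\max(p,q)$ and generic $n\times n$ matrices $\mathbf X_i$ over $\K$, the kernel of $\sum_iA_i\otimes\mathbf X_i$ has dimension $nc$.
\end{lemma}

Now let $Q_v$ be arbitrary subspaces of a non-zero $\F$-space $V$, one for each terminal. Inside $V\otimes_\F\cX$, with dimensions taken over $\K$, define the \emph{flow}
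\[
\rho(Q,\xi)=\dim\Big(\sum_sQ_s\otimes\cX_s+\sum_tQ_t\otimes\cL_t\Big)-\dim\sum_sQ_s\otimes\cX_s .
\]
Define also
\[
\kappa(Q)=\min_P\Big(\capa(P)+\sum_tR(D_t)(\dim Q_t-\dim P_t)\Big),
\]
where $P$ ranges over the labelings of $\cG$ with $P_v\subseteq Q_v$ at every terminal. The expression being minimized is the capacity of $P$ on $\hat\cG$ when we set $P_{\hat t}=Q_t$.

\begin{lemma}\label{lem:flow}
Every interior code satisfies $\rho(Q,\xi)\le n\kappa(Q)$. If $n\ge2(\dim V)(|\mathcal E|+\sum_tR(D_t))$, then equality holds for generic $\xi$. The number $\kappa(Q)$ is computable in deterministic polynomial time.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Take a minimizing $P$ and extend it to $\hat\cG$. For each edge $e$ from $u$ to $v$, choose a complement $C_e$ of $P_u\cap P_v$ in $P_v$. It has dimension $\delta(P_u,P_v)$. Let
\[
\Theta=\sum_sQ_s\otimes\cX_s+\sum_eC_e\otimes\Span\mY_e .
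\]
Let $\mathcal Y_s=\cX_s$ at a source, and $\mathcal Y_v=\sum_{e\in\In(v)}\Span\mY_e$ elsewhere. For an edge $e$ from $u$ to $v$,
\[
P_v\otimes\Span\mY_e\subseteq P_u\otimes\mathcal Y_u+C_e\otimes\Span\mY_e .
\]
Induction in topological order therefore gives $P_v\otimes\mathcal Y_v\subseteq\Theta$ for all $v$. Taking $v=\hat t$ shows that $\Theta$ contains each $Q_t\otimes\cL_t$. Hence $\rho(Q,\xi)\le n\sum_e\dim C_e=n\kappa(Q)$.

\emph{A linear system for the flow.} Put $V_e=Q_t$ for the output edges of $t$, and $V_e=V$ for $e\in\mathcal E$. Consider unknowns $z_e\in V_e\otimes\K^n$ and the equations
\begin{align}
z_e-\sum_{e'\in\Out(\Head(e))}(\mathrm{id}\otimes\mF_{e,e'})z_{e'}&=0 &&(e\in\mathcal E),\label{eq:back}\\
z_e\bmod (Q_s\otimes\K^n)&=0 &&(e\in\Out(s),\ s\text{ a source}).\label{eq:source}
\end{align}
By acyclicity, any values on the output edges extend uniquely to a solution of \eqref{eq:back}. For such a solution, $(\mathrm{id}\otimes\mY_e)z_e$ has the same sum over $\In(v)$ as over $\Out(v)$, at every non-source vertex $v$ of $\cG$. So its sum over the output edges equals its sum over the source edges. Equations \eqref{eq:source} say that this sum lies in $\sum_sQ_s\otimes\cX_s$. The solution space of the whole system thus has dimension
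\[
n\sum_tR(D_t)\dim Q_t-\rho(Q,\xi).
\]

Multiply each equation by $\mathrm{id}\otimes\mathbf X$, with a separate generic $n\times n$ matrix $\mathbf X$ for each equation. This does not change the solutions. When $\xi$ is generic, every term of every equation now has its own generic matrix. So the system has the form $\sum_iA_i\otimes\mathbf X_i$, where each $A_i$ reads one summand of $\bigoplus_eV_e$ and writes to one equation, by inclusion in $V$ or by projection to $V/Q_s$. Our bound on $n$ allows us to apply Lemma \ref{lem:nc}. For generic $\xi$ it gives
\begin{equation}\label{eq:rhoc}
\rho(Q,\xi)/n=\sum_tR(D_t)\dim Q_t-c .
\end{equation}

\emph{Extracting a labeling.} Let $N\subseteq\bigoplus_eV_e$ attain $c$, and let $N_e$ be its projection to $V_e$. Replacing $N$ by $\bigoplus_eN_e\supseteq N$ changes none of the spaces $A_iN$. By maximality, $N=\bigoplus_eN_e$. Label $\hat\cG$ by $P_s=Q_s$, $P_{\hat t}=Q_t$, and $P_v=\sum_{e\in\Out(v)}N_e$ at all other vertices.

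The space $\sum_iA_iN$ is a direct sum over the equations. Equation \eqref{eq:back} contributes $N_e+P_{\Head(e)}$, and \eqref{eq:source} contributes $(N_e+Q_s)/Q_s$. For an output edge of $t$ we have $N_e+P_{\Head(e)}=Q_t$. If $\Tail(e)$ is not a source, then $\delta(P_{\Tail(e)},N_e)=0$. Substituting in \eqref{eq:rhoc}, with sums over all edges of $\hat\cG$,
\[
\rho(Q,\xi)/n=\sum_e\Big(\delta(P_{\Tail(e)},N_e)+\delta(N_e,P_{\Head(e)})\Big)\ge\sum_e\delta(P_{\Tail(e)},P_{\Head(e)}).
\]
Finally, replace each $P_t$ by $P_t\cap Q_t$. This keeps the cost of the output edges and increases no other cost. So the last sum is at least $\kappa(Q)$, and equality holds. Equation \eqref{eq:rhoc} now computes $\kappa(Q)$ from $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cut}}

We first treat integer rates. Fix $(t_0,J)$, and let $Q$ be as in \eqref{eq:Q}. Writing $\mathbf e_m$ for the unit vectors of $\F^J$, we have
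\begin{equation}\label{eq:sum}
\sum_sQ_s\otimes\cX_s+\sum_{t\ne t_0}Q_t\otimes\cL_t=\bigoplus_{m\in J}\mathbf e_m\otimes\Lambda_m .
\end{equation}
A vector $\one\otimes y$ lies in this space exactly when $y\in\bigcap_{m\in J}\Lambda_m$. So adding $\one\otimes\cL_{t_0}$ raises the dimension by $f_{t_0}(J)$. If $\xi$ is non-degenerate, the sum on the left of \eqref{eq:sum} is direct, and
\begin{equation}\label{eq:rhof}
\rho(Q,\xi)=n\sum_{t\ne t_0}R(D_t)\dim Q_t+f_{t_0}(J).
\end{equation}

\emph{Necessity.} Take a linear solution. By Lemmas \ref{lem:nondeg} and \ref{lem:rado}, its interior code is non-degenerate and $f_{t_0}(J)\ge nR(J)$. Given a subspace cut $P$, define $Q'_s=Q_s$ and $Q'_t=P_t$. Shrinking the summands on the left of \eqref{eq:sum} keeps the sum direct. Adding $\one\otimes\cL_{t_0}$ to the smaller space raises its dimension by at least $f_{t_0}(J)$. Therefore
\[
n\sum_{t\ne t_0}R(D_t)\dim P_t+nR(J)\dim P_{t_0}\le\rho(Q',\xi)\le n\kappa(Q')\le n\capa(P),
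\]
which is \eqref{eq:cut}.

\emph{Sufficiency.} Assume \eqref{eq:cut}. Insert it in the definition of $\kappa$ and use $R(J)\le R(D_{t_0})$. This gives, for all $(t_0,J)$,
\begin{equation}\label{eq:test1}
\kappa(Q)\ge\sum_{t\ne t_0}R(D_t)\dim Q_t+R(J).
\end{equation}
For each message $m$, choose a destination $t_0$ that wants it. Let $Q^m$ be given by \eqref{eq:Q} with $J=\{m\}$, except that $Q^m_{t_0}=0$. In the same way, \eqref{eq:cut} gives
\begin{equation}\label{eq:test2}
\kappa(Q^m)\ge\sum_{t\in I(m)}R(D_t).
\end{equation}

Take $n=2|M|(|\mathcal E|+\sum_tR(D_t))+1$. Choose $\xi$ so that equality holds in Lemma \ref{lem:flow} for all of these finitely many $Q$ and $Q^m$. By \eqref{eq:test2}, the columns of the matrices $\mL_t$, $t\in I(m)$, are independent modulo $\sum_{s\notin S(m)}\cX_s$. So $\xi$ is non-degenerate. Then \eqref{eq:rhof} and \eqref{eq:test1} give $f_{t_0}(J)\ge nR(J)$ for all $(t_0,J)$, and Lemma \ref{lem:rado} supplies a solution over $\K$. Since $n$ is polynomially bounded, Theorem \ref{thm:random} finds a solution over an extension of $\F$ in randomized polynomial time.

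\emph{The region.} Replacing each edge by $q$ parallel edges multiplies $\capa(P)$ by $q$. So a rational vector is linearly achievable exactly when it satisfies \eqref{eq:cut}. There are finitely many such inequalities, and their coefficients are integers. Rational points are dense in the polyhedron they define, so this polyhedron is $\cC_\F$.

\emph{The decision procedure.} We have shown that solvability implies \eqref{eq:cut}, that \eqref{eq:cut} implies \eqref{eq:test1} and \eqref{eq:test2}, and that these two imply solvability. Check \eqref{eq:test2} for each $m$ using Lemma \ref{lem:flow}. If it holds, then by \eqref{eq:rhof} the difference between the two sides of \eqref{eq:test1} equals $f_{t_0}(J)/n-R(J)$ for generic $\xi$. This is an integer-valued submodular function of $J$, equal to $0$ at $J=\varnothing$, and Lemma \ref{lem:flow} evaluates it in polynomial time. For each $t_0$, its minimum can therefore be found in polynomial time \cite{GLS}. \qed

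\subsection{Consequences}

\begin{corollary}\label{cor:shannon}
Let $\Pi$ be Z-free, and suppose that each destination wants one message. Then $\cC=\cC_\F$ for every $\F$. This region consists of the $R\ge0$ with
\[
\sum_{t\in T}R(D_t)\le\mincut(S(m);T)
\]
for every message $m$, every destination $t_0$ that wants $m$, and every $T\subseteq I(m)\cup\{t_0\}$.
\end{corollary}

\begin{proof}
Here $J=\{m\}$. A subspace cut is a vertex set that contains no source of $S(m)$ and no destination outside $I(m)\cup\{t_0\}$. Removing a destination from a vertex set creates no entering edge. So \eqref{eq:cut} is equivalent to the stated inequalities.

It remains to prove them for arbitrary codes. Order $T\cap I(m)$ as in Lemma \ref{lem:nondeg}, and put $t_0$ last if it is in $T$. The messages wanted by the members of $T$ are distinct and are held only by sources in $S(m)$. No member of $T$ knows its own message or a later one. Condition on all other messages. The symbols on a minimum cut between $S(m)$ and $T$ then determine the inputs of every member of $T$. Running the decoders in order recovers all their messages with vanishing error probability. Fano's inequality gives the bound.
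\end{proof}

When destinations want several messages, ordinary cuts are no longer enough. The next example is a variant of the non-Fano network of \cite{DFZ}.

\begin{example}
A source $s$ holds four messages of rate $1$. For $i=1,\dots,4$, destination $t_i$ knows nothing and wants all messages except $W_i$. This structure is Z-free. The source has one edge to a vertex $x$. For each of the three partitions $ij|kl$ of $\{1,2,3,4\}$ into pairs, a vertex $u_{ij|kl}$ has one edge from each of $s,x$ and one edge to each of two vertices $v_{ij},v_{kl}$. Each $v_{ij}$ has one edge to each of $t_i,t_j$.

Send $W_1+\dots+W_4$ to $x$ and $W_i+W_j$ to $u_{ij|kl}$. Then each $v_{ij}$ can receive $W_k+W_l$. Every destination obtains the three pairwise sums of its messages, which is a solution in odd characteristic.

In characteristic $2$, take $t_0=t_4$ and $J=\{1,2,3\}$. Let $p_1,p_2,p_3$ be the unit vectors and $p_4=\one$. Give $s$ the label $0$, and give $t_i$, $v_{ij}$, $u_{ij|kl}$ the labels $\langle p_i\rangle$, $\langle p_i,p_j\rangle$, $\langle p_i+p_j\rangle$. Label $x$ by the sum of the labels of the three vertices $u_{ij|kl}$, which has dimension $2$. The capacity is $2+3+6=11$, while the left side of \eqref{eq:cut} is $12$. So the all-ones rate vector is outside $\cC_\F$. The cut that excludes it is the Fano plane.
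\end{example}

\section{Hardness in the Presence of a Z-Configuration}\label{sec:hard}

An instance $\cN$ is in \emph{unit form} if it has message vertices $x_1,\dots,x_k$, each generating one symbol and having no incoming edges, and a list of vertices $\tau_1,\dots,\tau_d$, not necessarily distinct, where $\tau_j$ wants the symbol of $x_{i(j)}$. Any instance of any structure can be put in this form without affecting solvability or linear solvability. To do so, create a vertex for each message symbol, and join it to every source that holds the symbol and every destination that knows it. We may assume $k,d\ge1$.

\begin{theorem}\label{thm:hard}
Let $\Pi$ contain (Z1), or (Z2), or a configuration (Z3) at a message $m$ such that some destination wants $m$ and none of $a_1,\dots,a_\ell$. From any $\cN$ in unit form, one can construct in polynomial time an instance $(\cG,R)$ of $\Pi$ with the following properties.
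\begin{enumerate}[(i)]
\item Over each alphabet, $(\cG,R)$ is solvable if and only if $\cN$ is.
\item Over each finite field and at each block length, $(\cG,R)$ is linearly solvable if and only if $\cN$ is.
\item If $\cN$ is an index coding instance, then $R$ is in the Shannon capacity region of $\cG$ if and only if the all-ones vector is in that of $\cN$.
\end{enumerate}
\end{theorem}

\subsection{Proof Overview}

We create a vertex $\sigma$ that cannot learn anything about $W_m$. The symbols of $W_m$ must share edges with the symbols that $\sigma$ sends to $t_\ell$. The resulting interference can be removed only through a copy of $\cN$. Claim \ref{cl:forward} shows that a solution of $\cN$ removes it. Claim \ref{cl:converse} shows that any code which removes it must solve $\cN$. Part (iii) needs one more step, given in the Appendix.

\subsection{Proof of Theorem \ref{thm:hard}}

Use a configuration (Z1) or (Z2) if there is one, and otherwise the given (Z3). Its destinations are $t_1,\dots,t_\ell$, where $\ell=1$ for (Z1) and $\ell=2$ for (Z2). Let $t^*$ be a destination that wants $m$; for (Z3), choose it to want no $a_i$. It differs from every $t_i$. Set $R_m=k$ and $R_{a_i}=d$ for all $i$, and give all other messages rate $0$. The only message of positive rate that $t_i$ wants is $a_i$. For (Z3), this fact and the distinctness of the $a_i$ follow from the absence of (Z2).

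The graph $\cG$ consists of a copy of $\cN$ and the following parts.
\begin{itemize}
\item \emph{The hub.} A vertex $h$ has $R(M)$ edges from every source. It has one edge to each $x_i$, and $R(M)$ edges to each destination other than $t_1,\dots,t_\ell,t^*$.
\item \emph{The vertex $\sigma$.} For (Z1), $\sigma$ has $d$ edges from a source that holds $a_1$ but not $m$. Otherwise, for each $i<\ell$, a vertex $\sigma_i$ has $d$ edges from $h$, $d$ edges to $t_i$ and $d$ edges to $\sigma$. In all cases $\sigma$ has $d$ edges to $t^*$.
\item \emph{The checks.} For each $j\le d$ there are vertices $u_j,v_j,w_j$ and single edges
\[
\sigma\to u_j,\qquad u_j\to v_j,\qquad v_j\to w_j,\qquad \tau_j\to w_j,\qquad w_j\to t_\ell .
\]
\item \emph{The chains.} For each $i\le k$, let $j_1<\dots<j_r$ be the indices with $i(j)=i$. Add single edges $x_i\to u_{j_1}$, $v_{j_1}\to u_{j_2}$, \dots, $v_{j_r}\to t^*$. If $r=0$, add $x_i\to t^*$.
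\end{itemize}
This graph is acyclic.

\begin{claim}\label{cl:forward}
A solution of $\cN$ over $\cA$ gives a solution of $(\cG,R)$ over $\cA$, and linearity is preserved.
\end{claim}

\begin{proof}
Give $\cA$ an abelian group structure, using vector addition in the linear case. The hub learns all messages and serves the destinations attached to it. It sends the $i$th symbol $X_i$ of $W_m$ to $x_i$. For (Z2) it sends $W_{a_1}$ to $\sigma_1$, and for (Z3) it sends $W_{a_i}-W_{a_{i+1}}$ to $\sigma_i$. Each $\sigma_i$ forwards what it receives, so $t_i$ decodes for $i<\ell$.

The vertex $\sigma$ computes $C\in\cA^d$, where $C=W_{a_1}$ for (Z1) and (Z2), and $C=W_{a_\ell}-W_{a_1}$ for (Z3). It sends $C$ to $t^*$ and $C_j$ to $u_j$. Each $u_j$ adds its two inputs, and $v_j$ forwards the result. Using the solution of $\cN$, the vertex $\tau_j$ sends $X_{i(j)}$ to $w_j$, which subtracts it.

Now $t_\ell$ receives the partial sums of the $C_j$ along each chain. It recovers $C$, and hence $W_{a_\ell}$. The destination $t^*$ subtracts the $C_j$ from the ends of the chains and recovers $W_m$. For (Z1) and (Z2) it may also want $W_{a_1}$, which is $C$.
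\end{proof}

For the converse, let $X_i$ be the symbol on the edge $h\to x_i$, and let $X=(X_1,\dots,X_k)$. Let $N_j$ be the symbol on $\tau_j\to w_j$; it is a function of $X$. Take the messages independent and uniform, and measure entropy in base $|\cA|$. We consider either a solution, or a sequence of codes showing that $R\in\cC$. The signs $\approx$ and $\gtrsim$ mean $=$ and $\ge$ in the first case, and allow an error $o(1)$ in the second.

\begin{claim}\label{cl:converse}
$H(X)\approx k$, and $H(X_{i(j)}\mid N_j)\approx0$ for every $j$.
\end{claim}

\begin{proof}
Let $W$ be the tuple of all messages other than $W_m$. Let $Y_j$ and $Z_j$ be the symbols on $u_j\to v_j$ and $w_j\to t_\ell$. Let $O_i$ be the symbol on the last edge of chain $i$. Write $Z$ and $O$ for the corresponding tuples.

\emph{Step 1: $\sigma$ and $t_\ell$ see nothing of $W_m$.} For $i<\ell$ let $\Xi_i$ be the $d$ symbols entering $\sigma_i$, and let $\Xi_\ell=Z$. Destination $t_i$ decodes $W_{a_i}$ from $\Xi_i$ and $W_{K_{t_i}}$, and all these messages are part of $W$. By Fano's inequality,
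\[
d\ge H(\Xi_i)\ge I(\Xi_i;W)\ge I(\Xi_i;W_{a_i}\mid W_{K_{t_i}})\gtrsim d .
\]
Put $\Gamma=(W,\Xi_1,\dots,\Xi_{\ell-1})$. It follows that
\begin{equation}\label{eq:clean}
H(\Gamma\mid W)\approx0,\qquad H(Z\mid\Gamma)\approx0,\qquad H(Z_j)\approx1 .
\end{equation}
In all three configurations, everything sent by $\sigma$ is a function of $\Gamma$.

\emph{Step 2: the chains carry all of $X$.} By \eqref{eq:clean}, $H(W_m\mid\Gamma)\approx k$. The destination $t^*$ decodes $W_m$ from $(O,\Gamma)$, so $H(O\mid\Gamma)\approx k$. In particular, $H(O_i\mid\Gamma)\approx1$ for each $i$. Since $O$ is a function of $(X,\Gamma)$,
\begin{equation}\label{eq:X}
H(X)\approx k,\qquad I(X;\Gamma)\approx0 .
\end{equation}
Fix $j$ and let $i=i(j)$. Given $\Gamma$, the symbol $Y_j$ is a function of $X_i$, and $O_i$ is a function of $Y_j$. Hence
\begin{equation}\label{eq:XY}
H(X_i\mid Y_j,\Gamma)=H(X_i\mid\Gamma)-H(Y_j\mid\Gamma)\le1-H(O_i\mid\Gamma)\approx0 .
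\end{equation}

\emph{Step 3: $N_j$ determines $X_i$.} By \eqref{eq:clean} and \eqref{eq:X}, $I(Z;X)\le I(\Gamma;X)+H(Z\mid\Gamma)\approx0$. So $H(Z_j\mid N_j)\approx1$. Since $Z_j$ is a function of $(Y_j,N_j)$,
\[
H(Y_j\mid Z_j,N_j)=H(Y_j\mid N_j)-H(Z_j\mid N_j)\approx0 .
\]
Combining this with \eqref{eq:clean} and \eqref{eq:XY} gives
\[
H(X_i\mid N_j,\Gamma)\le H(Z_j\mid\Gamma)+H(Y_j\mid Z_j,N_j)+H(X_i\mid Y_j,\Gamma)\approx0 .
\]
Finally, $(X_i,N_j)$ is a function of $X$, so $H(X_i\mid N_j)\le H(X_i\mid N_j,\Gamma)+I(X;\Gamma)\approx0$.
\end{proof}

For a solution, Claim \ref{cl:converse} says that $X$ is uniform on $\cA^k$ and that $N_j$ determines $X_{i(j)}$. So the operations inside the copy of $\cN$ solve $\cN$. If they are linear, the decoders can be taken linear, because a linear map that is determined by another linear map factors linearly through it. This proves (i) and (ii). \qed

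\subsection{Proof of Theorem \ref{thm:main}}

Suppose that $\Pi$ is Z-free. Theorem \ref{thm:random} gives (b), and Theorem \ref{thm:cut} gives (c) and (d). Suppose also that each destination wants one message. A solvable instance has $R\in\cC$, so it is linearly solvable by Corollary \ref{cor:shannon} and Theorem \ref{thm:cut}. This gives (e) and (f).

Suppose that $\Pi$ is regular and not Z-free. In a configuration (Z3), each $a_i$ is known by $t_{i-1}$ and wanted by $t_i$. By regularity, no destination wants both $m$ and $a_i$. So Theorem \ref{thm:hard} applies to $\Pi$. For general instances, linear solvability over $\F$ is undecidable, by \cite[Theorem 1.3]{KY} together with \cite[Proposition 18]{ESG}. Solvability over some alphabet is undecidable \cite{Li}. Some solvable instance has no linear solution over any finite field \cite{DFZ}. Hence (d), (c), (f) and (e) all fail.

To see that (b) fails, let $\cN$ have single edges from $x_1,x_2$ to a vertex $y$, and from $y$ to $\tau_1,\tau_2$, where $\tau_i$ wants the symbol of $x_i$. The resulting instance of $\Pi$ has a scalar linear solution. Every such solution restricts to a solution of $\cN$, so the coefficient from the edge $x_2\to y$ to the edge $y\to\tau_1$ is zero. A random coefficient is zero with probability $1/|\F'|$.

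Finally, let $\Pi$ be arbitrary. A relaxation keeps all the sets $I(m)$ and creates no (Z1) or (Z2). If it creates a (Z3), then some $a_{i+1}$ was wanted in $\Pi$ by both $t_i$ and $t_{i+1}$, so $\Pi$ contains (Z2). Thus all relaxations of a Z-free structure are Z-free. If $\Pi$ is not Z-free, then either it contains (Z1) or (Z2), or we can relax it by handing one destination of $m$ the messages $a_i$ that it wants. In either case Theorem \ref{thm:hard} applies to a relaxation, and (b), (c), (d) fail for that relaxation. \qed

\begin{remark}
Regularity cannot simply be dropped. Let one source hold $a,b,m$. Let $t_1$ want $a$ and know $b$, let $t_2$ want $b$ and know $a$, and let $t_3$ want everything. This structure contains (Z3), yet the three conditions $R(D_t)\le\mincut(s;t)$ suffice for solvability. Indeed, send $R(M)$ symbols with a generic linear code. Then $t_3$ recovers all of them, and $t_1,t_2$ obtain spaces of linear forms of dimensions $R_a,R_b$. Choose a space of dimension $R_a+R_b$ containing both. Let a generic basis of it represent $(W_a,W_b)$, and complete the basis with $W_m$.
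\end{remark}

\section{Conclusion}

For regular message structures on acyclic networks, alignment inside the network can improve on random linear coding exactly when the structure contains a form of two-unicast-Z. In that case vector linear solvability is undecidable. In every other case a simple algorithm is optimal among linear codes, and subspace cuts certify its optimality. This explains why methods such as that of \cite{ZCM} must restrict the rates or settle for less than the optimum.

Two matters are not settled here. When destinations of a Z-free structure want several messages, Theorem \ref{thm:cut} concerns linear codes only, and we make no claim about non-linear codes. Also, we do not classify individually the irregular structures that are neither Z-free nor covered by Theorem \ref{thm:hard}.

\appendix
\section{Proof of Theorem \ref{thm:hard}(iii)}

In an index coding instance, each $x_i$ has an edge to a common encoder. The encoder has $b$ edges to a relay, and the relay has $b$ edges to each $\tau_j$. All other edges go directly from message vertices to the $\tau_j$ and represent side information.

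Suppose that the all-ones vector is in the capacity region of $\cN$. Enlarge the edge alphabet by a factor $|\cA|^{o(1)}$ so that every message set embeds in it. The construction in Claim \ref{cl:forward} then makes an error only when the code for $\cN$ does. So $R\in\cC$.

Conversely, suppose that $R\in\cC$. Let $p$ be the distribution of $X$ in Claim \ref{cl:converse}, and let $p_j(\cdot\mid y)$ be the conditional distribution of $X_{i(j)}$ given $N_j=y$. The operations inside $\cN$ define $N_j(x)$ for every $x\in\cA^k$. Independently for each $j$ and $y$, draw a symbol $g_j(y)$ from $p_j(\cdot\mid y)$, choosing it arbitrarily when $y$ has probability zero. Let
\[
G=\{x\in\cA^k: g_j(N_j(x))=x_{i(j)}\text{ for all }j\}.
\]
By Jensen's inequality and Claim \ref{cl:converse},
\[
\mathbb E|G|\ \ge\ \mathbb E_X\left[\frac{\prod_jp_j(X_{i(j)}\mid N_j(X))}{p(X)}\right]\ \ge\ |\cA|^{H(X)-\sum_jH(X_{i(j)}\mid N_j)}=|\cA|^{k-o(1)} .
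\]
Fix decoders $g_j$ for which $|G|\ge|\cA|^{k-o(1)}$.

We finish with a covering argument of the kind used in \cite{LE}. Regard $\cA$ as a cyclic group. Each point of $\cA^k$ lies in a uniformly random translate of $G$ with probability $|G|/|\cA|^k$. By the union bound, some family of
\[
\left\lceil\frac{|\cA|^k}{|G|}\big(1+k\ln|\cA|\big)\right\rceil=|\cA|^{o(1)}
\]
translates covers $\cA^k$. In the new code for $\cN$, the message vertices send their symbols unchanged. Given the message tuple $x$, the encoder picks a translate $G+z$ from the family that contains $x$. It broadcasts the index of $z$, together with what the old encoder would send on input $x-z$. Each $\tau_j$ shifts its side information by $z$ and computes $N_j(x-z)$. Since $x-z\in G$, it recovers $x_{i(j)}=g_j(N_j(x-z))+z_{i(j)}$. Sending the index enlarges the alphabet by a factor $|\cA|^{o(1)}$, so all rates tend to $1$. \qed

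\end{document}
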